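# A Rank Criterion for the Mixing of Systems with Fading Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which analytic systems with exponentially fading memory generate β-mixing data. The input is bounded and i.i.d., with a bounded density of bounded variation. The system need not be linear, invertible or finite-dimensional. The answer depends on two integers. The first is the number of degrees of freedom per time step in a long block of output when the whole input history is varied. The second is the same number when the history preceding the block is frozen. If they are equal, the output is φ-mixing. Otherwise every β-mixing coefficient equals one.

It follows that every *scalar* signal generated by such a system is φ-mixing. In contrast, the joint record of the inputs and outputs of a noise-free plant is β-mixing *if and only if the plant has finite order*. Examples show that neither analyticity nor exponential decay can simply be omitted.

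## 1 Introduction

Finite time estimates in system identification usually rest on some guarantee that distant observations are nearly independent. Vidyasagar and Karandikar [17] obtain this guarantee in two separate ways. One is to assume that the systems have fading memory. The other, following Weyer [18], is to show that the data are β-mixing. Campi and Weyer [3] had objected that dynamical systems do not in general produce β-mixing signals. The reply in [17] is a mixing theorem for stable, controllable, finite-dimensional systems.

The relation between the two hypotheses is not examined there. For a system with fading memory, driven by an i.i.d. input with a density, one can ask three questions:

1. Is each scalar output β-mixing?
2. Is the joint record of inputs and outputs, which is what an identification algorithm receives, β-mixing?
3. Exactly which vector signals generated by the system are β-mixing?

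We answer all three for analytic systems with exponentially fading memory. The answer to Question 1 is always yes. The answer to Question 2 is yes precisely when the system has finite order. Both follow from the answer to Question 3, which is an equality between two ranks (Theorem 1).

Most earlier positive results use either a Markov state or a way of recovering the input from the output. The first group includes the theorem in [17] and Mokkadem's theorem on polynomial recursions [12]. The second includes the theorems of Gorodetskii [7] and of Pham and Tran [13] on invertible linear processes, and that of Fryzlewicz and Subba Rao [4] on ARCH(∞) processes. Even a quadratic Volterra series has, in general, neither structure. Recently Heinrichs [9] derived β-mixing from the decay of physical dependence, under a regularity assumption on densities of the output process itself. Here the assumptions concern only the system and its input. Some assumption on the input is needed, as the example of Andrews [1] with binary noise shows.

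Complete characterizations exist in the linear second-order theory. They are due to Helson and Sarason [10] for scalar processes and to Treil and Volberg [16] for vector processes of full rank. The case of deficient rank, where a rationality condition appears, was treated by Ibragimov [11]. Our criterion is a nonlinear counterpart of that condition.

The proof of mixing cancels a change in the remote past by a change in later inputs, and then integrates by parts. This device comes from Malliavin calculus; see for example [8]. The difficulty here is that the cancellation must be exact over an unbounded horizon, although the linearized system need not have a stable inverse. We overcome it with a random version of Szegő's theorem on the summability of partial correlations. The proof of non-mixing compares two notions of information dimension, an idea taken from Geiger and Koch [5]. It also uses Yomdin's quantitative approach to Sard's theorem [19], with the dependence on dimension made explicit.

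For general nonlinear systems we prove that the mixing coefficients tend to zero, but we do not obtain a rate.

## 2 Systems with Fading Memory

### 2.1 Preliminaries

Let $U=[-1,1]^m$, and consider the stationary process

$$z_t=h(u_t,u_{t-1},\ldots)\in\mathbb R^p,\qquad t\in\mathbb Z. \tag{2.1}$$

Some components of $z_t$ may be components of $u_t$. Let $\Omega_\tau$ be the set of complex numbers at distance less than $\tau$ from $[-1,1]$. The standing assumptions are as follows.

**A1.** The $u_t$ are i.i.d. with values in $U$. Their density is bounded, and its distributional first derivatives on $\mathbb R^m$ are finite measures. The uniform density qualifies, as does any density that is Lipschitz on $U$.

**A2.** For some $\tau>0$, the map $h$ extends to sequences in $\Omega_{2\tau}^m$. The truncations $h_k(v):=h(v_0,\ldots,v_{k-1},0,0,\ldots)$ are holomorphic, and for some $M$ and $0<\rho<1$,
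$$\sup|h-h_k|\le M\rho^k\qquad\forall k\ge0.$$

Thus A2 is an exponential form of the fading memory assumption of [17], imposed on a complex neighbourhood of the input set. It holds for the following systems.

- Linear systems with exponentially decaying impulse response.
- Finite Volterra series whose kernels decay exponentially in the largest lag.
- Analytic recursions $x_{t+1}=f(x_t,u_t)$ that preserve a compact convex set on which $\|\partial f/\partial x\|<1$. Such an $f$ also contracts a small complex neighbourhood of that set into itself, for inputs close to $U$.

Intervals of time consist of integers, and $T$ is the shift $(Tu)_t=u_{t+1}$. The letter $C$ denotes constants that depend only on $h$ and the input law. Define the block lower triangular Jacobian $A(u)$ by $A_{tj}:=\partial z_t/\partial u_j$. Cauchy's estimates, applied to $h=h_0+\sum_k(h_{k+1}-h_k)$, justify termwise differentiation for inputs in $\Omega_\tau^m$. They also give

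$$\|A_{tj}\|\le C\rho^{t-j},\qquad \Big\|\frac{\partial^2z_t}{\partial u_i\partial u_j}\Big\|\le C\rho^{t-\min(i,j)},\qquad i,j\le t. \tag{2.2}$$

**Lemma 1** *Let $\Delta$ be a minor of $A$. Either $\Delta$ vanishes for all input sequences in $\Omega_\tau^m$, or $\log|\Delta|$ is integrable under the input law.*

**Proof:** The minor is bounded, and is a uniform limit of holomorphic functions of finitely many inputs. If it vanishes on $U^{\mathbb Z}$, the identity theorem gives the first alternative. Otherwise there are $u^0\in U^{\mathbb Z}$, $k$ and $c>0$ such that $|\Delta(u)|\ge c$ whenever $u$ agrees with $u^0$ on $[-k,k]$.

Every subharmonic function $g\le0$ on $\Omega_\tau$ satisfies
$$\int_{-1}^1g(x)\,dx\ge Cg(x^0)\qquad\forall x^0\in[-1,1].$$
Indeed, by the Riesz decomposition it suffices to check this for harmonic functions and for $-G(\cdot,\zeta)$, where $G$ is the Green function. Harnack's inequality covers harmonic functions and poles $\zeta$ away from $[-1,1]$. For poles near $[-1,1]$, the integral of $G$ is bounded above and $G(x^0,\zeta)$ is bounded away from zero.

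Fix the inputs outside $[-k,k]$, and apply this inequality to $\log(|\Delta|/\sup|\Delta|)$ in each remaining scalar variable in turn. The resulting lower bound on the Lebesgue integral of $\log|\Delta|$ does not depend on the fixed inputs. Since the input density is bounded, the second alternative follows. ■

Consequently, a submatrix of $A$ with finitely many rows has an almost surely constant rank, and this rank is never exceeded for inputs in $\Omega_\tau^m$.

### 2.2 Mixing: Problem Formulation and Main Result

Consider the total variation distance, normalized to lie in $[0,1]$, between the law of $(z_t)_{t\ge n}$ and its conditional law given $(z_t)_{t\le0}$. Its expectation is $\beta(n)$ and its essential supremum is $\phi(n)$. The process is **β-mixing** if $\beta(n)\to0$. It is **φ-mixing** if $\phi(n)\to0$, which is a stronger property.

Define the almost sure ranks

$$a_N:=\operatorname{rank}\,[A_{tj}]_{0\le t<N,\ j\in\mathbb Z},\qquad b_N:=\operatorname{rank}\,[A_{tj}]_{0\le t<N,\ 0\le j<N},$$

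with $a_0=b_0=0$. By stationarity, $a_{N+1}-a_N$ is the dimension of the span of the rows at time $0$, modulo the rows at times in $[-N,0)$. It is therefore nonincreasing in $N$. Similarly, $b_{N+1}-b_N$ is the dimension of
$$\{(A\xi)_0:\ \xi\text{ is supported in }[-N,0],\ (A\xi)_t=0\ \forall t<0\},$$
which is nondecreasing in $N$. Hence there are integers $a,b,\nu$ such that

$$a_{N+1}-a_N=a,\qquad b_{N+1}-b_N=b\qquad\forall N\ge\nu. \tag{2.3}$$

We call $a$ the **total rank** and $b$ the **forced rank**. Note that $a_N\ge aN$, $b_N\le bN$, and $b\le a\le p$. If $b=0$, then $A=0$ and $h$ is constant.

**Theorem 1** *Suppose A1 and A2 hold.*

*(i) If $a=b$, then $\{z_t\}$ is φ-mixing.*

*(ii) If $a>b$, then $\beta(n)=1$ for every $n\ge1$.*

**Remark:** The criterion does not depend on the input density. For a linear system, $b$ is the normal rank of the transfer matrix, while $a$ is the dimension of the span of its rows over the field of rational functions.

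Part (i) is proved in Sections 3 and 4, and part (ii) in Section 5.

## 3 A Bound on the Linearized System

This section shows that, when $a=b$, the linearized system can be inverted on its range with only a subexponential loss. Fix
$$\lambda:=\rho^{1/3},\qquad\gamma:=\rho^{1/2}.$$
Let $R_t$ be the block row $(\lambda^{j-t}A_{tj})_{j\in\mathbb Z}$. By (2.2), its $p$ rows have norm at most $C$ in $\ell^2(\mathbb Z;\mathbb R^m)$. For a finite interval $I$, let $V_I$ be the span of the rows of $R_t$, $t\in I$, and write $V_t$ for $V_{\{t\}}$. Then $\dim V_I=a_{|I|}$ almost surely. The rows of $R_{t+1}(u)$ are translates of those of $R_t(Tu)$, so lengths and angles formed from them are stationary.

**Theorem 2** *Suppose $a=b\ge1$, and let $\epsilon>0$. There is a finite random variable $K\ge1$ such that, almost surely, for every $N>\nu$, every $f\in V_{[0,N)}$ can be written as*

$$f=\sum_{t=0}^{N-1}c_tR_t,\qquad c_t\in\mathbb R^{1\times p},\qquad |c_t|\le Ke^{\epsilon t}\|f\|. \tag{3.1}$$

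**Remark:** The essential point is that $K$ does not depend on $N$. No minimum phase condition is imposed.

**Proof:** Identify the vectors of $\ell^2$ with centred jointly Gaussian variables whose covariance is the inner product. For finite-dimensional subspaces $X,Y,Z$, let $I(X;Y|Z)$ be the conditional mutual information of the corresponding variables. Besides the chain rule, we use two standard formulas:

$$I(X;Y|Z)=\log\frac{v(Z)}{v(Y+Z)}=-\sum_i\log\sin\vartheta_i. \tag{3.2}$$

Here $v(W)$ is the volume spanned by the projections onto $W^\perp$ of a fixed basis of $X+Z$ modulo $Z$. The $\vartheta_i$ are the principal angles between $(X+Z)\ominus Z$ and $(Y+Z)\ominus Z$.

*Step 1: a lower bound on prediction errors.* Restrict all rows to the columns at times in $[-\nu,0]$. The restricted rows at negative times have rank $b_\nu$. Adding the rows at time $0$ raises the rank by $b=a$. We can therefore choose $b_\nu$ rows at times in $[-\nu,0)$, together with $a$ rows $r_1,\ldots,r_a$ of $R_0$, whose restrictions have a maximal minor $\Delta_1\not\equiv0$.

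When $\Delta_1\ne0$, the chosen $b_\nu$ rows span all restricted rows at negative times. Cramer's rule then gives vectors $\xi^1,\ldots,\xi^a$, supported in $[-\nu,0]$, with
$$R_t\xi^i=0\ \ \forall t<0,\qquad r_{i'}\xi^i=\delta_{ii'},\qquad\|\xi^i\|\le C/|\Delta_1|.$$
Thus, for every $k$, the distance from $r_i$ to the span of $V_{[-k,0)}$ and the other $r_{i'}$ is at least $|\Delta_1|/C$. By (2.3), the $r_i$ form a basis of $V_{[-\nu,0]}$ modulo $V_{[-\nu,0)}$. The first formula in (3.2) now gives

$$I\big(V_0;V_{[-k,-\nu)}\,\big|\,V_{[-\nu,0)}\big)\le C-a\log|\Delta_1|\qquad\forall k>\nu. \tag{3.3}$$

*Step 2: information across a cut.* For $j>\nu$, put $\kappa_j:=I(V_0;V_j|V_{(0,j)})\ge0$. By the chain rule, the left side of (3.3) equals $\sum_{j=\nu+1}^k\kappa_j\circ T^{-j}$. Taking expectations and using Lemma 1, we get $\sum_{j>\nu}E\kappa_j<\infty$. Hence the variables $\Gamma_k:=\sum_{j\ge\nu+k}\kappa_j$, $k\ge1$, are integrable, and $E\Gamma_k\to0$.

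For $0<t<N-\nu$, the chain rule in both arguments gives

$$I\big(V_{[0,t)};V_{[t+\nu,N)}\,\big|\,V_{[t,t+\nu)}\big)=\sum_{i=0}^{t-1}\sum_{j=t+\nu}^{N-1}\kappa_{j-i}\circ T^i\le J_t, \tag{3.4}$$

where $J_t:=\sum_{i=0}^{t-1}\Gamma_{t-i}\circ T^i$ does not depend on $N$. For each fixed $k$,
$$J_t\le\sum_{i=0}^{t-1}\Gamma_k\circ T^i+\sum_{t-k<i<t}\Gamma_1\circ T^i.$$
The ergodic theorem shows that $\limsup J_t/t\le E\Gamma_k$. Therefore $J_t=o(t)$ almost surely.

*Step 3: splitting a vector into local pieces.* Let $f\in V_{[0,N)}$ and $0<t<N-\nu$, and put $Z=V_{[t,t+\nu)}$. By (3.2) and (3.4), the least angle between $V_{[0,t+\nu)}\ominus Z$ and $V_{[t,N)}\ominus Z$ has sine at least $e^{-J_t}$. Decompose $f$ along these two spaces and $Z$, and call the first component $f_t$. Then
$$f_t\in V_{[0,t+\nu)},\qquad f-f_t\in V_{[t,N)},\qquad\|f_t\|\le e^{J_t}\|f\|.$$
These three statements also hold for $f_0:=0$ and $f_{N-\nu}:=f$.

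For $0\le t<N-\nu$, the difference $f_{t+1}-f_t$ lies in $V_{[0,t+\nu]}\cap V_{[t,N)}$. By (2.3), this intersection has dimension
$$a_{t+\nu+1}+a_{N-t}-a_N=a_{\nu+1}.$$
It therefore equals $V_{[t,t+\nu]}$.

Let $\Delta_2\not\equiv0$ be a minor of order $a_{\nu+1}$ formed from $R_0,\ldots,R_\nu$. By Cramer's rule, $f_{t+1}-f_t$ is a combination of the rows of $R_t,\ldots,R_{t+\nu}$, with coefficients at most
$$C\,\frac{e^{J_t}+e^{J_{t+1}}}{|\Delta_2\circ T^t|}\,\|f\|.$$
Lemma 1 implies that $\log|\Delta_2\circ T^t|=o(t)$ almost surely. So the factor multiplying $\|f\|$ is $e^{o(t)}$, and it does not depend on $N$ or $f$. Summing over $t$ gives (3.1), since each row is used at most $\nu+1$ times. ■

## 4 A Mixing Result

In this section Theorem 2 is converted into a bound in total variation. With the weights $\lambda$ and $\gamma$, every constant will be independent of the length of the output block.

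**Proof of Theorem 1(i):** We may assume that $a=b\ge1$. Fix $n\ge1$ and $N>n+\nu$. Take two *pasts* $w^0,w^1$, that is, two values of $(u_j)_{j<0}$, and put $w^s:=(1-s)w^0+sw^1$ for $0\le s\le1$. Use the coordinates $x_j:=\lambda^{-j}u_j$, $0\le j<N$, and define
$$\Phi(s,x):=(\gamma^{-t}z_t)_{n\le t<N},\qquad B:=D_x\Phi,$$
where $z_t$ is computed with the past $w^s$. Let $\alpha$ run over the scalar coordinates of $x$.

Since $\rho^{t-\min(i,j)}\le\gamma^{(t-i)+(t-j)}$ and $\lambda^2<\gamma<\lambda$, the estimates (2.2) give

$$\sum_\alpha\|\partial_\alpha B\|\le C\sum_{t\ge n}\Big(\frac{\lambda^2}{\gamma}\Big)^t\Big(\sum_{k\ge0}(\gamma/\lambda)^k\Big)^2\le C. \tag{4.1}$$

Both $\partial_sz_t$ and its derivatives in $u_0,\ldots,u_t$ are bounded by $C\rho^t$. Therefore

$$\|\partial_s\Phi\|+\|\partial_sB\|+\sum_\alpha\|\partial_\alpha\partial_s\Phi\|\le C\gamma^n. \tag{4.2}$$

Put $r:=a_{N-n}$. Let $\sigma(s,x)$ be the $r$-th largest singular value of $B$, taken to be zero if $\operatorname{rank}B<r$.

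*Step 1: $\sigma$ is large with high probability.* Evaluate the rows $R_t$ at the stationary input sequence. Let $\tilde B$ be the matrix with block rows $(\lambda/\gamma)^tR_t$, $n\le t<N$. Apply Theorem 2 to $T^nu$, with $e^\epsilon=(\lambda/\gamma)^{1/2}$. It shows that each $f$ in the row space of $\tilde B$ equals $\tilde c\tilde B$ for some $\tilde c$ with
$$\|\tilde c\|\le C\,(K\circ T^n)(\gamma/\lambda)^n\|f\|.$$
This bounds the $r$-th singular value of $\tilde B$ from below.

The matrix $B$ is obtained from $\tilde B$ by deleting the columns at negative times, and then replacing the actual past by $w^s$. By (2.2) and (4.2), each operation changes the singular values by at most $C\gamma^n$. Hence
$$\sigma(s,x)\ge\frac{(\lambda/\gamma)^n}{C\,(K\circ T^n)}-C\gamma^n.$$
Since $K\circ T^n$ has the law of $K$, for a suitable constant $C_0$ we have

$$\Pr\{\sigma(s,x)<2\}\le\varepsilon_n:=\Pr\{K>\rho^{-n/6}/C_0\}. \tag{4.3}$$

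This bound is uniform in $N,s,w^0,w^1$, and $\varepsilon_n\to0$.

*Step 2: cancelling the change in the past.* The Jacobian of $\Phi$ with respect to all inputs, including those at negative times, has rank at most $r$ everywhere, by Lemma 1. Its column space contains $\partial_s\Phi$. Thus, on the open set $\{\sigma>0\}$, the matrix $B$ has constant rank $r$ and its range contains $\partial_s\Phi$. On this set the pseudoinverse $B^+$ is continuously differentiable, and the formula of Golub and Pereyra [6] gives
$$\|\partial_\alpha B^+\|\le3\|B^+\|^2\|\partial_\alpha B\|.$$

Define
$$\chi:=\min\{1,\max\{0,\sigma-1\}\},\qquad X:=\chi\,B^+\partial_s\Phi,$$
with $X=0$ where $\chi=0$. These functions are locally Lipschitz, and $BX=\chi\,\partial_s\Phi$. We have $\|B^+\|\le1$ wherever $\chi>0$, and singular values are 1-Lipschitz in the operator norm. So (4.1) and (4.2) imply that, almost everywhere,

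$$\|X\|+|\operatorname{div}X|+|\partial_s\chi|\le C\gamma^n. \tag{4.4}$$

*Step 3: integration by parts.* Let $F$ be a smooth, compactly supported function with values in $[0,1]$. Since $BX=\chi\,\partial_s\Phi$, we have almost everywhere
$$\partial_s\big(\chi F(\Phi)\big)=(\partial_s\chi-\operatorname{div}X)F(\Phi)+\operatorname{div}\big(F(\Phi)X\big).$$
Let $q$ be the density of $x$. If $\alpha$ is a coordinate of $x_j$, the measure $\partial_\alpha q$ has total variation at most $C\lambda^j$, by A1. These bounds are summable over $\alpha$, so
$$\Big|\int\operatorname{div}\big(F(\Phi)X\big)\,q\,dx\Big|\le C\sup\|X\|\le C\gamma^n.$$
Integrate the identity over $x$ and $s$, use (4.4), and remove the cutoff by (4.3). The result is
$$\big|EF(\Phi(1,x))-EF(\Phi(0,x))\big|\le\varepsilon_n+C\gamma^n.$$

Since $F$ and $N$ are arbitrary, the laws of $(z_t)_{t\ge n}$ corresponding to any two pasts are within this distance in total variation. The unconditional law, and the conditional law given $(z_t)_{t<0}$, are both mixtures of these laws. Therefore

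$$\phi(n+1)\le\Pr\{K>\rho^{-n/6}/C_0\}+C\rho^{n/2}, \tag{4.5}$$

which tends to zero. ■

For a linear system, $K$ can be taken to be constant, so (4.5) gives a geometric rate.

Analyticity entered the proof only through (2.2) and Lemma 1. The same argument therefore gives the following variant, which permits Gaussian inputs and needs only two derivatives.

**Theorem 3** *In place of A1 and A2, suppose that the $u_t$ are i.i.d. in $\mathbb R^m$, with finite mean and a density of bounded variation, and that*
$$z_t=\sum_{k\ge0}g_k(u_t,\ldots,u_{t-k}).$$
*Suppose each $g_k$ is of class $C^2$, and that $g_k(0)$ and all first and second partial derivatives of $g_k$ are bounded by $M\rho^k$. If*
$$E\log\det(A_{00}A_{00}^{\mathsf T})>-\infty,$$
*then $\{z_t\}$ is β-mixing.*

**Proof:** The estimates (2.2) hold. Almost surely $A_{00}$ has full row rank, so $a_N=b_N=pN$ and we may take $\nu=0$. Put $\Delta:=\det(A_{00}A_{00}^{\mathsf T})^{1/2}$. The $p$-th singular value of $A_{00}$ is at least $\Delta/C$, so the proof of Theorem 2 applies with $\Delta$ in place of both $\Delta_1$ and $\Delta_2$. The upper bound on the rank in Step 2 above is automatic.

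For a past $w$, put $\|w\|:=\sum_{j<0}\rho^{-j}|w_j|$. This is almost surely finite. The right side of (4.2) is now multiplied by $\|w^1-w^0\|$. Fix $L$, and restrict attention to pasts of norm at most $L$. The argument above then bounds the distance between the two output laws by $o(1)+\Pr\{\|w\|>L\}$, uniformly over such pasts. The last term accounts for the actual past in Step 1. Averaging over two independent pasts gives
$$\limsup_n\beta(n)\le3\Pr\{\|w\|>L\}.$$
Now let $L\to\infty$. ■

## 5 Bounds on the Entropy Rate

This section proves Theorem 1(ii). A fixed block of output has about $a$ real degrees of freedom per time step. We show that, at a fixed precision, a very long block has only about $b$. The first lemma is a version of Yomdin's argument [19] with explicit constants. Here $\mathbb T=\mathbb R/2\pi\mathbb Z$.

**Lemma 2** *Let $\Psi:\mathbb T^n\to\mathbb R^k$, $k<n$, be a polynomial map of total degree at most $d$ in the variables $\cos\theta_j,\sin\theta_j$. If all $k\times k$ minors of $D\Psi$ are bounded by $M_0$, then*
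$$\operatorname{vol}\Psi(\mathbb T^n)\le\big(8\pi(d+1)\big)^nM_0.$$

**Proof:** By Sard's theorem, almost every fibre of $\Psi$ is regular, and hence is a compact submanifold of $\mathbb T^n\subset\mathbb R^{2n}$. On each such fibre, almost every linear function on $\mathbb R^{2n}$ is a Morse function. By Fubini's theorem, we can fix one linear function $\ell$ that is Morse on almost every fibre.

Put
$$\Lambda(\theta,\mu):=\nabla\ell(\theta)-D\Psi(\theta)^{\mathsf T}\mu,\qquad\mu\in\mathbb R^k.$$
Let $\Sigma$ be the set on which $\Lambda=0$ and $D\Lambda$ has rank $n$. This is a $k$-dimensional manifold. At a nondegenerate minimum of $\ell$ on a regular fibre, the bordered Hessian is invertible. Such a minimum, together with its Lagrange multiplier, therefore belongs to $\Sigma$. Thus $\Psi(\Sigma)$ contains almost all of $\Psi(\mathbb T^n)$, and the area formula gives
$$\operatorname{vol}\Psi(\mathbb T^n)\le\int_\Sigma|d\Psi_1\wedge\cdots\wedge d\Psi_k|\le M_0\sum_{|L|=k}\int_\Sigma|d\theta_L|,$$
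where $\theta_L=(\theta_j)_{j\in L}$.

Fix the value of $\theta_L$. The points of $\Sigma$ above it at which $d\theta_L\ne0$ are nonsingular solutions of a polynomial system in $2n-k$ unknowns. This system consists of the $n$ equations $\Lambda=0$, of degree at most $d+1$, and the $n-k$ quadratic relations between the remaining sines and cosines. By Bézout's theorem there are at most $2^n(d+1)^n$ such points. Hence each integral in the last sum is at most $(2\pi)^k2^n(d+1)^n$. There are at most $2^n$ sets $L$. ■

**Lemma 3** *Let $\bar H_l$ be the entropy rate, in bits, of the process $\{z_t\}$ quantized on a grid of mesh $\delta=2^{-l}$. Then $\bar H_l\le bl+C\log l$ for $l\ge2$.*

**Proof:** Put $N=l^2$. We count the grid cubes that contain a possible value of $(z_0,\ldots,z_{N-1})$.

Set the inputs before time $-Cl$ to zero, and round the remaining inputs at negative times to a grid of mesh $\delta/C$. By (2.2), this changes each output coordinate by at most $\delta$. The number of resulting pasts is at most $(C/\delta)^{Cl}\le e^{C'N}$.

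Fix one of these pasts. Write each scalar input at times in $[0,N)$ as the cosine of an angle, so that the output block becomes a function $Z(\theta)$ on $\mathbb T^{mN}$. Its derivative has rank at most $b_N$ everywhere. Its components are holomorphic and bounded by $C$ on a strip $|\operatorname{Im}\theta_j|\le\tau'$, where $\tau'$ does not depend on $N$. Their Fourier coefficients are thus bounded by $Ce^{-\tau'|\omega|_1}$.

Let $Q$ be the Fourier series of $Z$, truncated to $|\omega|_1\le d$. The error in each component, and in each first partial derivative, is at most
$$C\sum_{|\omega|_1>d}|\omega|_1e^{-\tau'|\omega|_1}\le C^Ne^{-\tau'd/3}.$$
This is at most $\delta$ for some $d\le CN$. Define
$$\Psi(\theta,\theta'):=Q(\theta)+3\delta\cos\theta',\qquad\theta'\in\mathbb T^{pN},$$
with the cosine taken componentwise. Every cube that we are counting lies in the image of $\Psi$ for one of the rounded pasts.

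The entries of $D\Psi$ are bounded by $C$, and are within $3\delta$ of those of a matrix of rank at most $b_N$. So all singular values of $D\Psi$ are at most $CN$, and all but the largest $b_N$ are at most $CN\delta$. Its maximal minors are therefore at most $(CN)^{pN}\delta^{pN-b_N}$.

Apply Lemma 2, divide by the volume $\delta^{pN}$ of a cube, and sum over the rounded pasts. The number of cubes is at most $N^{CN}\delta^{-b_N}$. The entropy rate is at most $1/N$ times the logarithm of this number, and $b_N\le bN$. ■

**Proof of Theorem 1(ii):** Fix $n$ and $N$. Choose $a_N$ scalar coordinates of $(z_n,\ldots,z_{n+N-1})$ whose Jacobian has an almost surely nonzero maximal minor, and call this vector $W$. The law $P_W$ is absolutely continuous. To see this, condition on all scalar inputs other than those indexing the columns of the minor, and apply the inverse function theorem.

Let $P_\omega$ be the conditional law of $W$ given $(z_t)_{t\le0}$. Let $H_l(P)$ denote the entropy of a law $P$ after quantization at mesh $2^{-l}$. Given the quantized past, $k$ consecutive quantized outputs have conditional entropy $k\bar H_l$. Conditioning on the exact past can only reduce it. Hence

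$$E\,H_l(P_\omega)\le(n+N)\bar H_l. \tag{5.1}$$

On the other hand, $P_\omega$ dominates the absolutely continuous measure $P_\omega\wedge P_W$, whose expected mass is at least $1-\beta(n)$. Rényi's theorem [14] states that $H_l(P)/l\to k$ for every absolutely continuous, compactly supported law $P$ on $\mathbb R^k$. Concavity of entropy and Fatou's lemma therefore give
$$\liminf_{l\to\infty}E\,H_l(P_\omega)/l\ge(1-\beta(n))\,a_N.$$
Together with (5.1) and Lemma 3, this yields $(1-\beta(n))a_N\le(n+N)b$. Letting $N\to\infty$, we obtain
$$\beta(n)\ge1-b/a>0\qquad\forall n.$$

Finally, if a stationary process is mixing in the ergodic-theoretic sense, then either $\beta(n)\to0$ or $\beta(n)=1$ for all $n$; see [2], Section 4. This applies to $\{z_t\}$, because it is a stationary function of an i.i.d. sequence. ■

## 6 Mixing Properties of Input-Output Data

We now return to Questions 1 and 2. Consider a plant $y_t=f(u_t,u_{t-1},\ldots)$. Define its **order** as the supremum, over input sequences in $U$, of the rank of the Hankel matrix
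$$\mathcal H:=[\partial y_i/\partial u_{-j}]_{i\ge0,\ j\ge1}.$$
For a linear plant this is the McMillan degree, which by Kronecker's theorem is finite exactly when the transfer function is rational. Jacobian ranks of this kind are standard in nonlinear realization theory [15]. If the past acts differentiably through a state in $\mathbb R^d$, the order is at most $d$.

**Theorem 4** *Suppose the input and the plant satisfy A1 and A2.*

*(i) If $y_t$ is scalar, then $\{y_t\}$ is φ-mixing.*

*(ii) The record $\{(y_t,u_t)\}$ is φ-mixing if the plant has finite order. Otherwise all its β-mixing coefficients equal one.*

*(iii) Suppose $u_t=(u_t',e_t)$, where $e_t$ is an unrecorded disturbance. If $y_t$ is scalar and does depend on the disturbance, then $\{(y_t,u_t')\}$ is φ-mixing, whatever the order of the plant.*

**Proof:** For (i), either the output is constant, or $1\le b\le a\le1$.

For (ii), the rows belonging to $u_0,\ldots,u_{N-1}$ form an identity matrix in the columns at times $[0,N)$. Hence $b_N=mN$, and $a_N-b_N$ is the almost sure rank of the first $N$ block rows of $\mathcal H$. By (2.3), this is bounded in $N$ if and only if $a=b$.

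For (iii), let $m'$ be the dimension of $u_t'$. Let $d$ be the least lag such that $\partial y_t/\partial e_{t-d}\not\equiv0$. The derivatives of $y_d,\ldots,y_{N-1}$ with respect to $(e_0,\ldots,e_{N-1})$ are in echelon form, and their leading entries are almost surely nonzero. Thus $b_N\ge(m'+1)N-d$, and $b=a=m'+1$.

In each case Theorem 1 applies. ■

In the following examples the inputs are uniform on $[-1,1]$.

**Example 1: two mixing signals whose pair does not mix.** Let
$$y_t=\sum_{j\ge1}u_{t-j}/j!.$$
The transfer function $e^\zeta-1$ is not rational. Thus $\{(y_t,u_t)\}$ has $\beta(n)=1$ for all $n$, although every linear combination of $y_t$ and $u_t$ is φ-mixing.

Adding independent uniform measurement noise of amplitude $\epsilon$ restores mixing, by part (iii). However, for each fixed $n$, the coefficient $\beta(n)$ of the noisy record tends to one as $\epsilon\to0$. This is because total variation distance is lower semicontinuous under weak convergence. So no mixing estimate for this plant can be uniform in the noise level.

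The example also shows that Theorem 5 of [17], on hidden Markov models, needs a stronger hypothesis than the one printed. Take $\mathcal X_t=y_t$ and $\mathcal Y_t=(y_t,u_t)$. The conditional law of $\mathcal Y_t$, given $(\mathcal Y_i)_{i<t}$ and $(\mathcal X_j)_{j\le t}$, depends only on $\mathcal X_t$, as that theorem requires. Yet $\mathcal X$ is β-mixing and $\mathcal Y$ is not. The conditioning should include the entire process $\mathcal X$, as it does in the usual hidden Markov model.

**Example 2: analyticity cannot be replaced by $C^\infty$ smoothness.** Let $g(u)=e^{-1/u}$ for $u>0$, and $g(u)=0$ otherwise. Put $v_t=g(u_t)$ and $z_t=\sum_{j\ge0}v_{t-j}/j!$. The inverse filter $e^{-\zeta}$ is stable, so $(z_t)_{t\le0}$ determines $(v_t)_{t\le0}$.

If at least $n$ of $v_1,\ldots,v_{n+N-1}$ vanish, then $(z_n,\ldots,z_{n+N-1})$ lies in a finite union of proper affine subspaces determined by the past. The probability of this event tends to one as $N\to\infty$.

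The unconditional law of the same block is absolutely continuous. Indeed, given the signs of the inputs, infinitely many $v_j$ with $j\le0$ have densities. Any $N$ of the corresponding columns $(1/(t-j)!)_{n\le t<n+N}$ are independent: after scaling the columns, the rows are polynomials in $j$ of degrees $0,\ldots,N-1$. Hence this scalar process has $\beta(n)=1$ for every $n$.

**Example 3: decay faster than every power is not enough.** Take the scalar linear filter $G(\zeta)=\exp(-(1-\zeta)^{-1/2})$. It is smooth on the closed unit disc, so its impulse response decays faster than every power. It has a zero of infinite order at $1$, so $|Q/G|^2$ is not integrable on the circle for any nonzero polynomial $Q$.

By the Helson–Sarason theorem [10, 16], such a polynomial must exist if the linear spans of the past and the distant future are asymptotically uncorrelated. The $L^2$ and $L^4$ norms are equivalent on the linear span of the inputs. The standard covariance inequality for mixing processes therefore shows that the output is not β-mixing.

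## 7 Conclusions

For analytic systems with exponentially fading memory, β-mixing is decided by the equality of the total and forced ranks, and when it holds the process is even φ-mixing. Each side of the disagreement between [3] and [17] is thus right about a natural class of signals. Scalar outputs always mix. Noise-free input-output records mix only for plants of finite order. For plants of infinite order, a fading memory argument such as that of [17] may still give uniform convergence, but it cannot be replaced by an appeal to β-mixing of the noise-free record.

The main question left open is the rate. Inequality (4.5) reduces it to the tail of the random variable $K$, which is defined entirely in terms of the linearized system. For linear systems the rate is geometric. Whether this is so for every nonlinear system with $a=b$ is not settled here.
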